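# Two Unseen Steps Are Better Than One: How Much Data Does a Lookahead Set Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead pessimism lets an offline reinforcement learning (RL) agent cross an uncertain region by moving to the worst state that its fitted model can reach in $k$ steps. The known guarantee assumes that this fitted *lookahead set* contains the true one. We ask how much data it takes for the set to contain the state that is actually reached. With $S$ states, one step requires order $S^2$ transitions, and the usual analysis only worsens with $k$. We show that longer lookahead can be polynomially cheaper. With $A$ actions, fixed depth and $O(AS^{3/2})$ transitions, the count-based model misses the endpoint of a path essentially only when *exactly one* of the path's transitions is absent from the data. This holds in every finite MDP and for all covered policies at once. For environments with uniform branching and $k\ge2$, we determine the limiting worst-case error: it is $1$ below $S^{4/3}$ transitions, $\min\{1,2/(k-1)\}$ between $S^{4/3}$ and $S^{3/2}$, and $0$ above $S^{3/2}$. The same values describe the total variation error of the $k$-step prediction, and no estimator improves on them.

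## 1 Introduction

Model-based offline RL fits a dynamics model to logged transitions and plans inside it. Because the log is incomplete, the planner must decide when to stop trusting the model. The pessimistic MDP of Kidambi et al. [2020] stops at the first state-action pair whose one-step prediction is poor. The Lookahead Pessimistic MDP (LP-MDP) of Wang et al. [2024] instead computes the states that the model can reach $k$ steps later. If all of them are well modeled, it resumes from the worst one.

The analysis of LP-MDP assumes that the fitted lookahead set contains the true one. For a model fitted by counting, as in the gridworld study of Wang et al. [2024], the automatic inclusion is the opposite one: observed transitions are possible, but possible transitions need not have been observed. This raises a question. *How much data is needed before the fitted lookahead set contains the state that the environment actually reaches?*

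The standard answer is to learn each transition distribution and add up the errors along the path [Kearns and Singh, 2002]. This costs order $S$ samples per pair. It also assumes away the situation for which lookahead was designed, where one-step predictions are poor.

A small example suggests a better answer. Let every state move to a uniformly random state, and record $m\ll S$ successors of each. The one-step lookahead set has at most $m$ elements and almost always misses. The two-step set is reached through about $m^2$ paths and covers nearly everything once $m\gg\sqrt S$. Both transitions of a true two-step path are typically unseen, yet the model reaches its endpoint by another route. This example mixes perfectly, but we show that mixing is unnecessary. The presence of a second unseen step is enough to supply the other routes.

**Main Contributions:**

- We prove that $O(AS^{3/2})$ transitions suffice for the lookahead set to contain the endpoints of almost all paths with two or more unseen steps. The guarantee needs no mixing, rank or smoothness assumption, and it applies to policies learned from the same data.
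- We show that with only $O(AS^{4/3})$ transitions, stationary paths made entirely of rare steps contribute error at most $2/(k-1)+\varepsilon$. This bound *decreases* with the depth.
- We prove that both exponents and the constant $2/(k-1)$ are optimal among all estimators. A lone unseen step can require order $S^2$ transitions at every depth.

## 2 Backgrounds and Preliminaries

**Notations.** We consider an MDP with $S$ states, $A$ actions and transition kernel $p$. We write $x=(s,a)$ for a pair, $e=(x,s')$ for a transition, and $p(e)=p(s'|x)$. Total variation distance is $\mathbf d_{\rm TV}$, and $y_+=\max\{y,0\}$.

**Offline data.** The dataset holds $n(x)$ next states drawn from $p(\cdot|x)$ for each pair $x$. All draws are independent, and $N=\sum_x n(x)$. The counts are arbitrary but fixed. A dataset of i.i.d. transitions has this form after conditioning on its counts.

Let $n(e)$ be the number of occurrences of $e$, with mean $\lambda(e)=n(x)p(e)$. The fitted model is $\widehat p(e)=n(e)/n(x)$. Rows with $n(x)=0$ are set to any fixed distribution. The symbols $\Pr$ and $\mathbb E$ refer to the randomness of the data.

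**Revisiting LP-MDPs.** The fitted lookahead set $\widehat{\mathcal L}^{\pi,k}(x)$ consists of the states that have positive probability under $\widehat p$ exactly $k$ steps after $x$, when $\pi$ chooses the later actions. When LP-MDP bypasses an uncertain pair $x$, it sends the agent to the state $s^\star$ of least value in this set. If the true endpoint belongs to the set, then $s^\star$ is no better than that endpoint. This is true for every value function, including a learned or goal-dependent one.

## 3 The Accuracy of the Lookahead Set

No sample size can guarantee literal containment, since a reachable state may be arbitrarily unlikely. We therefore weight endpoints by their true probabilities.

**Definition 1 (Covered Query)** *A query $q=(\nu,\pi)$ consists of a distribution $\nu$ of the root pair $x_0$ and a Markov policy $\pi$, possibly randomized and time-dependent. It generates a path*
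$$\omega=(x_0,s_1,x_1,\dots,x_{k-1},s_k),\qquad x_t=(s_t,a_t),$$
*with law $P_q$ under $p$ and $\widehat P_q$ under $\widehat p$. Let $d_t$ be the law of $x_t$ under $P_q$. The query is $C$-covered if*
$$d_t(x)\le C\,n(x)/N\qquad\text{for all }x\text{ and }0\le t<k.$$
*It is stationary if $\pi$ is time-independent and $\nu$ is invariant under $p$ and $\pi$.*

This is the usual concentrability condition, measured against the realized counts.

**Definition 2 (Miss and Lookahead Error)** *A path is missed if $s_k\notin\widehat{\mathcal L}^{\pi,k}(x_0)$. The lookahead error is*
$$\mathrm{Err}(q)=\sum_{x}\nu(x)\,\mathbf d_{\rm TV}\big(P_q(s_k=\cdot\mid x_0=x),\ \widehat P_q(s_k=\cdot\mid x_0=x)\big).$$

In particular, $P_q(\text{missed})\le\mathrm{Err}(q)$. Given $k\ge 1$, $C\ge1$ and $\varepsilon\in(0,1)$, we fix
$$\eta=\varepsilon/10,\qquad L=(kC/\eta)^2,\qquad T=2^{10}k^4/\eta,\qquad B=CLT^3. \tag{1}$$
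These constants are polynomial in $k$, $C$ and $1/\varepsilon$, and do not depend on the MDP.

**Definition 3 (Unseen and Rare Steps)** *Step $t$ of a path is the transition $e_t=(x_t,s_{t+1})$. It is unseen if $n(e_t)=0$, and rare if $\lambda(e_t)<L$. The numbers of such steps are $\mathsf{unseen}(\omega)$ and $\mathsf{rare}(\omega)$.*

### 3.1 Theoretical Analysis

A step-by-step analysis gives up on every path with *at least one* unseen step. Our main theorem replaces "at least one" by "exactly one."

**Theorem 1 (Only Lone Steps Matter)** *Suppose $N\ge BAS^{3/2}$. With probability at least $1-2e^{-N/L}$, every $C$-covered query satisfies*
$$P_q(\text{missed and }\mathsf{unseen}\ne1)\le\varepsilon, \tag{2}$$
$$\mathrm{Err}(q)\le P_q(\mathsf{rare}=1)+\varepsilon. \tag{3}$$

The bounds hold simultaneously over queries, so the policy may be trained on the dataset. Equation 2 says that the data can be stitched together to join the two ends of almost any path with several unseen steps, in exactly $k$ steps. Equation 3 adds that the fitted probabilities of the endpoints are accurate.

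Below $S^{3/2}$, the first and last steps of a path can also cause errors. Under stationarity they can do so only for a small fraction of paths.

**Theorem 2 (Error Decreasing with Depth)** *Suppose $k\ge3$ and $N\ge BAS^{4/3}$. With probability at least $1-e^{-N/L}$, every stationary $C$-covered query satisfies*
$$\mathrm{Err}(q)\le\underbrace{P_q(0<\mathsf{rare}<k)}_{\text{(a) partly rare paths}}+\underbrace{\frac{2}{k-1}}_{\text{(b) first and last steps}}+\ \varepsilon. \tag{4}$$

We next show that these results are sharp, already with one action. Call a chain *regular* if it is the simple random walk on a directed graph whose in-degrees and out-degrees all equal some $D$.

**Theorem 3 (Lower Bounds)** *Fix $k\ge2$ and $\varepsilon\in(0,1)$. Let $A=1$, let all states have equally many samples, and let $\nu$ be uniform. There is $c_0=c_0(k,\varepsilon)>0$ such that each statement below holds for infinitely many $S$ and for every estimator of the $k$-step transition law.*

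1. *If $N\le c_0S^2$, the expected lookahead error is at least $1-\varepsilon$ on some doubly stochastic chain whose paths have exactly one nondeterministic step. This also holds for $k=1$, with a regular chain.*
2. *If $N\le c_0S^{3/2}$, it is at least $\min\{1,2/(k-1)\}-\varepsilon$ on some regular chain. For a suitable $(k-1)$-covered root distribution in place of $\nu$, the bound is $1-\varepsilon$.*
3. *If $N\le c_0S^{4/3}$, it is at least $1-\varepsilon$ on some regular chain.*

*In parts 2 and 3, every step is rare. The same lower bounds hold for the miss probability of the fitted lookahead set.*

In a regular chain with equal counts, all possible transitions have the same $\lambda$. Hence $\mathsf{rare}\in\{0,k\}$, and for $k\ge2$ the first terms of Equations 3 and 4 vanish. Letting $S\to\infty$ and then $\varepsilon\to0$ in the three theorems gives the following.

**Corollary 1** *Take $\lceil S^{\alpha-1}\rceil$ samples per state, so that $N\approx S^\alpha$, and a uniform root. The limit superior, as $S\to\infty$, of the worst expected lookahead error over regular chains is:*

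| | $1<\alpha<\frac43$ | $\frac43<\alpha<\frac32$ | $\frac32<\alpha<2$ |
|---|:-:|:-:|:-:|
| $k=1$ | $1$ | $1$ | $1$ |
| $k\ge2$ | $1$ | $\min\{1,\frac2{k-1}\}$ | $0$ |

*The table is the same for the miss probability, and for the minimax error over all estimators.*

For example, take any regular chain with $\sqrt S\ll m\ll D$, where $m$ is the number of samples per state. Every fitted row has total variation error at least $1-m/D$, so a one-step test declares the whole environment uncertain. Nevertheless, the average two-step error tends to zero.

## 4 Hard Instances

We now describe the environments behind Theorem 3. Each is built from a known *base chain*. Its state consists of a clock in $\mathbb Z_\tau$, which advances at every step, and $\ell$ registers with values in $\{1,\dots,D\}$. To *refresh* a register is to replace it by a uniform value.

Call a base root *pinned* if, for some refreshing step among the next $k$, the base edge used at that step is determined by the root and the base endpoint. No alternative route can avoid this edge.

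**One register.** Take $\tau=k$. The register is refreshed at clock $0$ and is otherwise unchanged. Every root is pinned.

**Two registers.** Take $\tau=2(k-1)$. Refresh $y_1$ for a block of $k-1$ steps, then $y_2$ for a block of $k-1$ steps. Let the root have registers $(y_1,y_2)$ and the endpoint $(y_1',y_2')$.

- A path starting at the first step of the $y_1$ block has last edge $(y_1',y_2)\to(y_1',y_2')$.
- A path starting at the last step of that block has first edge $(y_1,y_2)\to(y_1',y_2)$.

The other block is symmetric. Thus a fraction at least $\min\{1,2/(k-1)\}$ of the roots is pinned.

**Three registers.** Take $\tau=k$. At clock $0$, swap $y_1$ with $y_2$ and refresh $y_3$. At every other clock value, refresh $y_1$. Each path contains exactly one swap. If the root is $(\cdot,y_2,y_3)$ and the endpoint is $(\cdot,y_2',y_3')$, the swap must have used the edge
$$(y_2',y_2,y_3)\to(y_2,y_2',y_3').$$
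Every root is pinned.

All three base chains are doubly stochastic. The last two are regular, as is the first when $k=1$. The proof of Theorem 3 hides an independent label on each base edge, so that an unobserved pinned edge makes the endpoint unpredictable.

## 5 Related Works

**Model-Based Offline RL.** The lookahead set and the containment assumption are due to Wang et al. [2024], who build on Kidambi et al. [2020]. They do not bound the data needed for containment. Model rollouts are commonly analyzed by accumulating one-step errors [Kearns and Singh, 2002, Janner et al., 2019]. Asadi et al. [2019] address this accumulation by fitting multi-step models, and Somalwar et al. [2025] compare the two approaches for linear systems. We keep the one-step model and show that its powers can be accurate before the model itself is.

**Learning Markov Chains.** The closest statistical results concern the one-step kernel [Hao et al., 2018, Wolfer and Kontorovich, 2021]. In total variation, the worst-case cost is of order $S^2$ for rapidly mixing chains with uniform stationary law. Low-rank assumptions reduce this cost [Zhu et al., 2022]. To our knowledge, the best previous guarantee for the $k$-step law without such structure came from the one-step rate and the simulation lemma. This route needs order $S^2$ transitions even for regular chains, where we obtain the optimal order $S^{3/2}$.

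## 6 Conclusion

We have determined how the data needed for an accurate lookahead set scales with the number of states. A lone unseen transition costs order $S^2$, while several on the same path cost order $S^{3/2}$. In regular environments, deeper lookahead brings the cost of any fixed accuracy down to order $S^{4/3}$, and no further. A natural next step is an uncertainty test for offline RL that measures the error of the $k$-step prediction directly.

## A Appendix

### A.1 Limitations

Our guarantees average over roots and endpoints, so they give a probabilistic form of the containment assumed by Wang et al. [2024]. They concern count-based models with independent next-state samples, and do not cover neural ensembles. The sample sizes are sharp in $S$, but we have not optimized their dependence on $A$, $C$, $k$ or $\varepsilon$, and $B$ is large. We claim no new regret bound. Optimizing a single known reward is an easier task, for which nearly linear data in $S$ suffices [Li et al., 2024].

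### A.2 Extended Related Works

**Sparse Graphs.** The exponents $3/2$ and $4/3$ also occur for additive spanners [Aingworth et al., 1999, Baswana et al., 2010, Abboud and Bodwin, 2017]. There, edges of a known undirected graph are selected to preserve distances approximately. Here the edges are directed and sampled, and lengths must match exactly. Random sparsification preserves Markov operators in a spectral sense [Cohen et al., 2017], and Banerjee and Lofgren [2015] estimate single multi-step probabilities with adaptive access to the chain. The idea that a composition of sparse relations can behave like a dense one also underlies the densification method of Conlon et al. [2015].

**Proof Techniques.** Expanding a variance over overlaps is standard for rooted subgraph counts [Spencer, 1990]. Truncation by information density comes from soft covering [Han and Verdú, 1993, Cuff, 2013], and averaging over sample splits from Hoeffding [1963]. We also use the inequality of McDiarmid [1989]: if changing one of $N$ independent inputs changes $f$ by at most $b$, then
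$$\Pr(f>\mathbb Ef+t)\le\exp\big(-2t^2/(Nb^2)\big).$$

### A.3 Definitions

In the upper bounds, $\ell=2$ for Theorem 1 and $\ell=3$ for Theorem 2. Put
$$m=\frac{N}{CSA},\qquad \theta=\frac{LT^2}{m}.$$
The hypothesis $N\ge BAS^{1+1/\ell}$ gives
$$m\ge LT^3S^{1/\ell},\qquad \theta\le T^{-1}S^{-1/\ell}. \tag{5}$$

Fix a $C$-covered query, drop the subscript $q$, and write $z=(x_0,s_k)$. The *deficit* of a set $E$ of paths is
$$\mathrm{Def}(E)=\sum_z\big(P(E,z)-\widehat P(z)\big)_+,$$
where $P(E,z)$ is the probability of the paths in $E$ with ends $z$. Since $\mathrm{Err}=\sum_z(P(z)-\widehat P(z))_+$, and a missed path has $\widehat P(z)=0$,
$$\mathrm{Err}\le P(E^c)+\mathrm{Def}(E),\qquad P(E\text{ and missed})\le\mathrm{Def}(E). \tag{6}$$

For a path of positive probability and $J\subseteq\{0,\dots,k-1\}$, let
$$w_J(\omega)=\frac{P\big((e_t)_{t\in J}\mid z\big)}{\prod_{t\in J}\lambda(e_t)},\qquad w_\emptyset=1.$$
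The numerator is the probability that a random path with the same ends agrees with $\omega$ at the steps in $J$.

**Definition 4 (Replaceable Path)** *A path of positive probability is replaceable if $w_J(\omega)\le L^{-|J|}$ for every set $J$ of its rare steps. The set of replaceable paths is $G=G_q$.*

For $\omega\in G$, this inequality holds for *every* $J$. Indeed, adding a step that is not rare cannot increase the numerator, and it multiplies the denominator by at least $L$. The set $G$ does not depend on the sampled next states.

### A.4 Proof of Theorems

We first show that the model accounts for the replaceable paths (Lemma 1), uniformly over queries (Lemma 2). We then identify those paths (Lemmas 3–5). Equation 5 is assumed in all five lemmas.

**Lemma 1** *For a fixed $C$-covered query, $\mathbb E\,\mathrm{Def}(G)\le3\eta$.*

**Proof:** For each pair with $n(x)\ge k$, choose $k$ disjoint labeled blocks of its samples, uniformly at random and independently of the data. Each block has size $\lfloor n(x)/k\rfloor\ge n(x)/(2k)$. Let $\widehat p_t$ be the empirical kernel of block $t$, for $0\le t<k$. Set
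$$\kappa(\omega)=\Big(1-\sum_{t<k}\frac{k}{n(x_t)}\Big)_+ .$$
Paths with $\kappa=0$ are omitted from the sums defining $Y_z$ below, so all blocks that we use exist.

Fix the data, and for each $t$ draw one of the samples at $x_t$. If the draws are made with replacement, they reproduce $e_0,\dots,e_{k-1}$ with probability $\prod_t\widehat p(e_t)$. Without replacement, that probability is $\mathbb E_{\rm blocks}\prod_t\widehat p_t(e_t)$. Draws with replacement are distinct with probability at least $\kappa(\omega)$. Hence
$$\prod_t\widehat p(e_t)\ge\kappa(\omega)\,\mathbb E_{\rm blocks}\prod_t\widehat p_t(e_t).$$
With $W_t=\widehat p_t/p$, it follows that $\widehat P(z)\ge\mathbb E_{\rm blocks}Y_z$, where
$$Y_z=\sum_{\omega\in G\text{ with ends }z}\kappa(\omega)P(\omega)\prod_tW_t(e_t).$$

Given the blocks, the $W_t$ are independent and have mean one. The multinomial covariance formula gives
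$$\mathbb E[W_t(e)W_t(e')]\le1+\mathbf 1\{e=e'\}\,2k/\lambda(e).$$
Expand the product over $t$, use $\kappa\le1$, and sum over the second path in each covariance. This yields
$$\mathrm{Var}(Y_z)\le P(z)\sum_{\omega\in G\text{ with ends }z}P(\omega)\sum_{J\ne\emptyset}(2k)^{|J|}w_J(\omega)\le P(z)^2\Big[\Big(1+\frac{2k}L\Big)^k-1\Big].$$
Since $2k^2\le L$, the bracket is at most $4k^2/L$. Coverage also gives
$$\sum_z\big(P(G,z)-\mathbb EY_z\big)\le k\sum_{t<k}\ \sum_{x:d_t(x)>0}\frac{d_t(x)}{n(x)}\le\frac{k^2}m,$$
and each term on the left is nonnegative. By Jensen's inequality,
$$\mathbb E\,\mathrm{Def}(G)\le\frac{k^2}m+\sum_z\sqrt{\mathrm{Var}(Y_z)}\le\frac{k^2}m+\frac{2k}{\sqrt L}\le3\eta. \qquad\square$$

**Lemma 2** *Fix a family $\mathcal Q$ of $C$-covered queries and a set $E$ of paths. Suppose $P_q(E\setminus G_q)\le\beta$ for all $q\in\mathcal Q$. With probability at least $1-e^{-N/L}$, every $q\in\mathcal Q$ has $\mathrm{Def}_q(E)\le\beta+7\eta$.*

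**Proof:** First fix $q$, and let $\widehat d_t$ be the law of $x_t$ under $\widehat P$. For a dataset $\mathcal D$, define
$$\Phi(\mathcal D)=\mathrm{Def}^{\mathcal D}(G)+\sum_{t<k}\mathbf d_{\rm TV}(\widehat d_t^{\,\mathcal D},d_t).$$
Markov kernels contract total variation, so
$$\mathbf d_{\rm TV}(\widehat d_t,d_t)\le\sum_{i<t}\mathbf d_{\rm TV}(d_i\widehat p,\,d_ip).$$
The $S$ coordinates of $d_i\widehat p$ are unbiased, and their variances sum to at most $\sum_{x:d_i(x)>0}d_i(x)^2/n(x)\le C/N$. By Cauchy–Schwarz, each summand therefore has expectation at most $\sqrt{CS/N}\le m^{-1/2}$. With Lemma 1,
$$\mathbb E\Phi\le3\eta+k^2/\sqrt m\le4\eta.$$

Let $\mathcal D,\mathcal D'$ have the same counts $n(x)$ and differ in $h(x)$ samples at $x$. Write $h(\mathcal D,\mathcal D')=\sum_xh(x)$. Their fitted rows at $x$ differ by at most $h(x)/n(x)$ in total variation, where $0/0=0$. Coupling the two fitted paths until they first separate gives
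$$\mathbf d_{\rm TV}(\widehat P^{\mathcal D},\widehat P^{\mathcal D'})\le\sum_{t<k}\sum_x\widehat d_t^{\,\mathcal D}(x)\frac{h(x)}{n(x)}\le\sum_{t<k}\mathbf d_{\rm TV}(\widehat d_t^{\,\mathcal D},d_t)+\frac{kC}Nh(\mathcal D,\mathcal D').$$
Consequently,
$$\mathrm{Def}^{\mathcal D'}(G)\le\Psi(\mathcal D'):=\min_{\mathcal D}\Big\{\Phi(\mathcal D)+\frac{kC}Nh(\mathcal D,\mathcal D')\Big\}\le\Phi(\mathcal D').$$
Changing one sample changes $\Psi$ by at most $kC/N$. Since $\mathrm{Def}(E)\le\beta+\mathrm{Def}(G)$, McDiarmid's inequality gives
$$\Pr\big(\mathrm{Def}_q(E)>\beta+5\eta\big)\le e^{-2N/L}. \tag{7}$$

By the usual volume bound, the simplex on $n$ points can be divided into at most $(3k/\eta)^n$ cells of total variation diameter at most $\eta/k$. Apply this to $\nu$ and to each action distribution at times $1,\dots,k-1$. The queries split into at most $(3k/\eta)^{kSA}\le e^{N/L}$ cells, because $N/L\ge T^3SA$.

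For two queries in one cell, the true path laws differ by at most $\eta$ in total variation, and so do the fitted laws. Their deficits on $E$ thus differ by at most $2\eta$. Apply Equation 7 to one member of $\mathcal Q$ from each cell that meets $\mathcal Q$, and take a union bound. $\square$

The variables $x_0,s_1,x_1,s_2,\dots$ form a Markov chain. Write $U\preceq V$ if $U$ comes no later than $V$ in this list. Let $|V|$ be $S$ for a state and $SA$ for a pair. Define
$$\rho(U,V)=\frac{P(U,V)}{P(U)P(V)},$$
where probabilities are evaluated at the realized values. In particular, $\rho(U,U)=1/P(U)$.

**Lemma 3** *Consider a path with at most $4k$ variables. With $P$-probability at least $1-\eta$, the following hold for all $U\preceq U'\preceq V'\preceq V$:*

- *(i) $1/P(V)\le T|V|$, and hence $\rho(U,V)\le T|V|$;*
- *(ii) $\rho(U,V)\ge1/T$;*
- *(iii) $\rho(U,V)\le T\rho(U',V')$;*
- *(iv) $\rho(U,V')\,\rho(U',V)\le T\,\rho(U,V)\,\rho(U',V')$.*

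*We call such a path typical.*

**Proof:** Each inequality says that a certain nonnegative ratio is at most $T$. We check that each ratio has mean at most one under $P$. For $1/(|V|P(V))$ and $1/\rho(U,V)$, this is immediate. For (iii), the Markov property bounds the mean by
$$\sum_{u,u',v',v}P(u|u')P(u')P(v')P(v|v')\rho(u,v)=\sum_{u,v}P(u)P(v)\rho(u,v)=1.$$
For (iv), the ratio is $P(v'|u)P(v|u')\big/\big(P(v|u)P(v'|u')\big)$. Its mean is at most
$$\sum_{u,v:\,P(u,v)>0}\frac{P(u)}{P(v|u)}\Big[\sum_{u'}P(u'|u)P(v|u')\Big]\Big[\sum_{v'}P(v'|u)P(v|v')\Big]=1,$$
because both brackets equal $P(v|u)$. There are at most $4(4k)^4=\eta T$ inequalities. Markov's inequality and a union bound finish the proof. $\square$

Removing the steps in $J=\{t_1<\dots<t_j\}$ leaves $j+1$ *gaps*:
$$(x_0,x_{t_1}),\quad(s_{t_1+1},x_{t_2}),\quad\dots,\quad(s_{t_j+1},s_k).$$

**Lemma 4** *On a typical path, let $J$ have $j\ge1$ elements, and suppose that $g$ of its gaps contain a rare step. If $j+g\ge\ell$, then $w_J\le L^{-j}$.*

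**Proof:** Factor $P(x_0,(e_t)_{t\in J},s_k)$ by the Markov property. Each gap $(U,V)$ contributes $P(V|U)=\rho(U,V)P(V)$. The factors $p(e_t)$ cancel against those in $\lambda(e_t)$, leaving
$$w_J=\frac{\prod_{\text{gaps }(U,V)}\rho(U,V)}{\rho(x_0,s_k)}\ \prod_{t\in J}\frac{d_t(x_t)}{n(x_t)}. \tag{8}$$
Coverage bounds each $d_t/n$ by $1/(mSA)$. By (i), the first $j$ gap factors are at most $TSA$, and the last is at most $TS$.

Coverage and (i) also give $n(x_t)\ge m/T$ for every $t$. If step $t$ is rare, then
$$\rho(x_t,s_{t+1})=\frac{\lambda(e_t)}{n(x_t)P(s_{t+1})}\le\frac{LT^2S}m=\theta S.$$
By (iii),
$$\rho(U,V)\le\theta TS\qquad\text{whenever a rare step lies between }U\text{ and }V. \tag{9}$$
Each gap containing a rare step therefore gains a factor $\theta$. Using (ii) for the denominator of Equation 8,
$$w_J\le T^2S\,(T/m)^j\,\theta^g\le T^2S\,\theta^{j+g}L^{-j}\le L^{-j}.$$
The last step uses Equation 5 and $j+g\ge\ell\ge2$. $\square$

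**Proof of Theorem 1:** Take $\ell=2$ and $E=\{\mathsf{rare}\ne1\}$. A path without rare steps is replaceable. On a path with at least two, any nonempty set $J$ of rare steps either has two or more elements or leaves a rare step in a gap. By Lemma 4, every typical path in $E$ is replaceable.

Lemma 2 applies with $\beta=\eta$. With probability at least $1-e^{-N/L}$, all $C$-covered queries have $\mathrm{Def}_q(E)\le8\eta$. Equation 6 now gives Equation 3.

To pass from rare steps to unseen steps, let
$$\Gamma=\frac1N\sum_{e:\,\lambda(e)\ge L}\big(\lambda(e)-n(e)\big)_+ .$$
Since $\mathrm{Var}(n(e))\le\lambda(e)$ and $\sum_e\lambda(e)=N$, we have $\mathbb E\Gamma\le L^{-1/2}$. Changing one sample changes $\Gamma$ by at most $1/N$. Hence $\Gamma\le2L^{-1/2}$ with probability at least $1-e^{-2N/L}$.

A covered query uses $e$ at any given step with probability at most $C\lambda(e)/N$. On the event just described, its probability of taking a step that is unseen but not rare is thus at most $kC\Gamma\le2\eta$. A path without unseen steps is never missed, so
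$$P_q(\text{missed},\ \mathsf{unseen}\ne1)\le\mathrm{Def}_q(E)+P_q(\mathsf{unseen}\ge2,\ \mathsf{rare}=1)\le10\eta. \qquad\square$$

**Lemma 5** *Let $\ell=3$ and $k\ge3$. Every stationary $C$-covered query satisfies*
$$P(\mathsf{rare}=k,\ \omega\notin G)\le\frac2{k-1}+3\eta.$$

**Proof:** Extend the path to $2k-2$ steps. For $0\le a\le k-2$, window $a$ runs from $x_a$ to $s_{a+k}$. Define two events, each of which also requires all steps of this window to be rare:
$$\mathsf{First}_a:\quad\rho(x_a,s_{a+k})<(\theta/T)\,\rho(s_{a+1},s_{a+k}),$$
$$\mathsf{Last}_a:\quad\rho(x_a,s_{a+k})<(\theta/T)\,\rho(x_a,s_{a+k-1}).$$

Suppose the extended path is typical and all steps of window $0$ are rare. Since $k\ge3$, every nonempty $J$ other than $\{0\}$ and $\{k-1\}$ has $j+g\ge3$, so Lemma 4 covers it. For the two remaining sets, Equation 8 gives
$$w_{\{0\}}\le\frac Tm\,\frac{\rho(s_1,s_k)}{\rho(x_0,s_k)},\qquad w_{\{k-1\}}\le\frac Tm\,\frac{\rho(x_0,s_{k-1})}{\rho(x_0,s_k)}.$$
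Here we used $\rho(x_0,x_{k-1})=\rho(x_0,s_{k-1})$, which holds because the policy is Markov. As $\theta/T=LT/m$, window $0$ is replaceable unless $\mathsf{First}_0$ or $\mathsf{Last}_0$ occurs.

We claim that a typical path satisfies at most one of the events $\mathsf{Last}_a$, and at most one of the events $\mathsf{First}_a$. Let $a<a'$, $b=a+k$ and $b'=a'+k$. Note that $a'\le b-2$.

Suppose that $\mathsf{Last}_a$ and $\mathsf{Last}_{a'}$ both occur. Then
$$\rho(x_{a'},s_{b'})<\frac\theta T\rho(x_{a'},s_{b'-1})\le\theta\,\rho(x_{a'},s_b)\le\theta^2\rho(x_{a'},s_{b-1})\le\theta^3TS.$$
The first inequality is $\mathsf{Last}_{a'}$, and the second is (iii). The third combines $\mathsf{Last}_a$ with (iv) for $(x_a,x_{a'},s_{b-1},s_b)$. The fourth is Equation 9, since step $a'$ is rare.

Suppose instead that $\mathsf{First}_a$ and $\mathsf{First}_{a'}$ both occur. Then
$$\rho(x_a,s_b)<\frac\theta T\rho(s_{a+1},s_b)\le\theta\,\rho(x_{a'},s_b)\le\theta^2\rho(s_{a'+1},s_b)\le\theta^3TS.$$
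The first inequality is $\mathsf{First}_a$, and the second is (iii). The third combines $\mathsf{First}_{a'}$ with (iv) for $(x_{a'},s_{a'+1},s_b,s_{b'})$. The fourth is Equation 9, since step $b-1$ is rare.

By Equation 5, $\theta^3TS\le T^{-2}$. Both displays therefore contradict (ii), which proves the claim.

By stationarity, the $k-1$ events $\mathsf{Last}_a$ are equally likely. They are disjoint on typical paths, so $P(\mathsf{Last}_0)\le1/(k-1)+\eta$. The same bound holds for $\mathsf{First}_0$. Adding the probability of an atypical path proves the lemma. $\square$

**Proof of Theorem 2:** Take $E=\{\mathsf{rare}\in\{0,k\}\}$, and let $\mathcal Q$ be the stationary $C$-covered queries. Paths without rare steps are replaceable. By Lemma 5, we may apply Lemma 2 with $\beta=2/(k-1)+3\eta$. Equation 6 then gives Equation 4. $\square$

**Proof of Theorem 3:** For part $\ell$, use the base chain with $\ell$ registers from Section 4. Put $M=\lceil2/\varepsilon\rceil$, and add to the state a vector of tags $\sigma\in\mathbb Z_M^\tau$. Give each base edge $f$ an independent uniform label $\phi(f)\in\mathbb Z_M$. Traversing $f$ from clock value $c$ adds $\phi(f)$ to $\sigma_c$.

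Each base edge permutes the tag vectors. The new chain is therefore doubly stochastic, and it is regular whenever the base chain is. It has $S=\tau M^\tau D^\ell$ states, where $D$ can be arbitrarily large. With $m$ samples per state, we can choose $c_0(k,\varepsilon)$ so that $N\le c_0S^{1+1/\ell}$ implies
$$mM^\tau/D\le\varepsilon/2. \tag{10}$$
In parts 2 and 3, every step has $\lambda=m/D<1$ and is rare.

Call a base edge *observed* if some sample traverses it. Each base state has at most $mM^\tau$ observed outgoing edges. Fix a root whose base state is pinned, and let $c$ be the clock value of the pinned step. For a state $s$ whose base state is reachable in $k$ steps, let $f(s)$ be the pinned edge. Since $\tau\ge k$, no other step of the path changes tag $c$. Every true endpoint $s$ thus satisfies
$$\sigma_c(s)-\sigma_c(\text{root})=\phi(f(s)). \tag{11}$$

The pinned step chooses uniformly among $D$ edges. By Equation 10, endpoints with $f(s)$ observed have true probability at most $\varepsilon/2$. All other endpoints are missed by the fitted lookahead set.

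Now let $\widehat Q$ be any estimate of the endpoint law from this root. Let $Z$ be the set of states $s$ for which $f(s)$ is defined and unobserved, and Equation 11 holds. Given the data and any randomness of the estimator, the unobserved labels are still uniform. Hence $\mathbb E\,\widehat Q(Z)\le1/M$, where the expectation includes $\phi$. Writing $Q$ for the true endpoint law,
$$\mathbb E\,\mathbf d_{\rm TV}(Q,\widehat Q)=1-\mathbb E\sum_s\min\{Q(s),\widehat Q(s)\}\ge1-\frac\varepsilon2-\frac1M\ge1-\varepsilon.$$

Average over the roots, using the pinned fractions from Section 4. Then choose a labeling $\phi$ on which the estimator's expected error is at least its average. This proves the three bounds for uniform $\nu$.

For the remaining claim in part 2, let the root be uniform over the states whose clock is at the first step of a block. All these roots are pinned. At each time, the state is uniform on a fraction $1/(k-1)$ of the state space, so the query is $(k-1)$-covered. The same argument gives error at least $1-\varepsilon$. $\square$
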